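# AN INTEGRAL TEST FOR THE BEST ALMOST SURE RATES OF ESTIMATES OF PARAMETERS OF REGULAR VARIATION

Claude

*Autonomous unpublished manuscript*

We characterize the error bounds which an estimator of the shape or scale parameter can respect for all large sample sizes, almost surely, throughout the class of Hall and Welsh. The second-order constants are taken as known, and the bounds satisfy a monotonicity condition. The criterion is an integral test different from Kolmogorov's, and we construct estimators meeting every bound that passes it.

*Key words and phrases.* Regular variation, almost sure rate, integral test.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with density

$$f(x)=C\alpha x^{\alpha-1}\{1+r(x)\},\qquad |r(x)|\le Ax^{\rho\alpha},\quad x>0 .$$

Write $\mathcal D$ for the class of such densities with $|\alpha-\alpha_0|\le\varepsilon$ and $|C-C_0|\le\varepsilon$. Here $\rho>0$, $0<\varepsilon<\min(\alpha_0,C_0)$ and $A>C_0^\rho$ are fixed. Put $\kappa=\rho/(2\rho+1)$.

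Hall and Welsh (1984) proved that if $P_f(|\alpha_n-\alpha|\le a_n)\to1$ uniformly over $\mathcal D$ for every $A$, then $n^\kappa a_n\to\infty$. For estimators of $C$ there is an extra factor $\log n$. Their criterion examines one sample size at a time, and the unfavourable density changes with $n$. We ask exactly how fast $n^\kappa a_n$ must grow if, for one given $A$ and each fixed $f\in\mathcal D$,

$$P_f(|\alpha_n-\alpha|\le a_n\ \text{ for all large } n)=1 .$$

To state the answer, define

$$J=\min_b\int_{-\infty}^\infty(|v-b|-e^{-\rho v})_+^2\,e^{-v}\,dv .$$

Given a nondecreasing sequence $\lambda_n\ge2$, let

$$\gamma_n=\Big(\frac{A^{1/\rho}\lambda_n}{CJn}\Big)^{\kappa},\qquad S=\sum_n\frac{\lambda_n^{1/4}}{n\log\lambda_n}\,e^{-\lambda_n/2}.$$

We shall prove that *the bound $a_n=\alpha\gamma_n$ is attainable if and only if $S<\infty$*. The same test governs the bound $C\gamma_n\log n/(2\rho+1)$ for estimators of $C$.

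For example, write $\log_j$ for the $j$-fold logarithm. The choice

$$\lambda_n=2\log_2n+p\log_3n$$

is attainable if and only if $p>5/2$. Kolmogorov's test for a normal sample mean (Erdős, 1942) has $\lambda_n^{1/2}$ in place of $\lambda_n^{1/4}/\log\lambda_n$, and its critical value is $p=3$.

Drees (1998) extended the bound of Hall and Welsh to more general remainders, and Novak (2014) gave nonasymptotic versions. Drees (2001) obtained bounds on the asymptotic minimax risk and nearly shortest fixed-length confidence intervals. Carpentier and Kim (2015) and Boucheron and Thomas (2015) showed that ignorance of $\rho$ costs a power of $\log_2n$. All these results concern one sample size at a time. The almost sure results of Deheuvels, Haeusler and Mason (1988) and Peng and Nadarajah (2006) concern particular estimators. Lower bounds valid at all sample sizes go back to Farrell (1964), and Duchi and Haque (2024) obtained the order $(n^{-1}\log_2n)^{1/2}$ in regular models. We know of no earlier integral test for the present problem.

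Three ingredients are borrowed. The extremal problem defining $J$ is a modulus of continuity in the sense of Donoho and Liu (1991), of the kind used in this model by Drees (2001). We accumulate errors over successively harder testing problems, as do Duchi and Haque. We count these errors by the second moment method familiar from proofs of Kolmogorov's test. The exponent $1/4$ comes from two further devices: a prior which pairs alternatives of very unequal weight (Section 2), and a nonlinear correction to a kernel estimator (Section 3).

We work with $T_i=-\log X_i$ and regard $r$ as a function of $t=-\log x$. Thus $T_i$ has density $C\alpha e^{-\alpha t}\{1+r(t)\}$, with $|r(t)|\le Ae^{-\rho\alpha t}$. Let $\langle\phi,\psi\rangle=\int\phi\psi e^{-v}dv$, and let $[\phi](v)$ denote $\phi(v)$ truncated at $\pm e^{-\rho v}$.

The integral defining $J$ is convex and differentiable in $b$, and tends to infinity with $|b|$. Fix a minimizer $b$, and put $L(v)=v-b$, $h=L-[L]$ and $B=\langle|h|,e^{-\rho v}\rangle$. Then

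$$\langle h,1\rangle=0,\qquad\langle h,h\rangle=J,\qquad\langle h,v\rangle=J+B. \tag{1.1}$$

There are points $u_1<u_2<b<u_3$ such that $h<0$ on $(u_1,u_2)$, $h(v)=v-b-e^{-\rho v}\ge v-u_3$ on $(u_3,\infty)$, and $h=0$ elsewhere. The letters $K$ and $c$ denote generic positive constants.

## 2. Limits to almost sure accuracy

In both theorems $\lambda_n\ge2$ is nondecreasing, and the estimators are arbitrary measurable functions of $X_1,\dots,X_n$.

**THEOREM 1.** *If $S=\infty$, then for any estimators $\alpha_n$ there is a single $f\in\mathcal D$ such that*

$$P_f(|\alpha_n-\alpha|>\alpha\gamma_n\ \text{ infinitely often})>0 .$$

**THEOREM 2.** *If $S=\infty$, then for any estimators $C_n$ there is a single $f\in\mathcal D$ such that*

$$P_f\{|C_n-C|>C\gamma_n\log n/(2\rho+1)\ \text{ infinitely often}\}>0 .$$

**PROOF OF THEOREM 1.** We perturb a power density at infinitely many stages, choosing the perturbations at random.

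*Step 1: the stages.* The function $\lambda^{1/4}e^{-\lambda/2}/\log\lambda$ decreases on $[2,\infty)$. So, whenever $\lambda_n\le\log_2n$ for a large $n$, the $n$th partial sum of $S$ exceeds $(\log n)^{1/2}$. It follows that replacing $\lambda_n$ by $\max(\lambda_n,\log_2n)$ leaves $S$ infinite. This only increases $\gamma_n$, and we make the replacement.

Let $s_1$ be large and $s_{k+1}=s_k+2K_0\log_2s_k$, where $K_0\ge6$ is chosen in Step 3. Let $\lambda(k)$ be the value of $\lambda_n$ at $n=\lceil e^{s_k+1}\rceil$. By monotonicity,

$$\sum_k\lambda(k)^{1/4}e^{-\lambda(k)/2}=\infty. \tag{2.1}$$

Terms with $\lambda(k)>4\log s_k$ have a finite sum. Delete them and relabel. Then (2.1) persists, $\lambda(k)$ is nondecreasing, and

$$\log k\le\lambda(k)\le4\log s_k,\qquad s_{k+1}-s_k\ge K_0\log\lambda(k+1). \tag{2.2}$$

We use only stages $k\ge k_0$, with $k_0$ large, and omit the index $k$ when a single stage is in question.

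*Step 2: the perturbations.* Put

$$L_x(v)=e^{-\rho x}(v-x-b),\qquad H_x(v)=L_x(v)-[L_x](v)=e^{-\rho x}h(v-x).$$

Choose $0<x_0<d$ so small that $(2\rho+1)x_0<1$, and $|L_x(v)|\le\frac12e^{-\rho v}$ whenever $|v-b|\le d$ and $0\le x\le x_0$. Define

$$q^+(v)=-e^{-\rho v}\operatorname{sgn}(v-b)\,1(|v-b|>d).$$

For $|v-b|>d$, $L_y(v)$ has the sign of $v-b$. Hence both $q^+$ and $q^++2[L_y]$, $0\le y\le x_0$, are bounded in modulus by $e^{-\rho v}$.

Identify a line $\theta(v)=\theta_0+\theta_1v$ with its coefficients. Let $\Theta^+=[-1,1]^2$, and let $\Theta^-$ be a square containing $\Theta^+$ and all $\theta-2L_x$ with $\theta\in\Theta^+$, $0\le x\le x_0$. Choose $V>-u_1$ so that $|\theta(v)|\le e^{-\rho v}$ for $v<-V$ and $\theta\in\Theta^-$.

Each stage receives a *mark* of one of two kinds.

- A *strong* mark is a line $\theta\in\Theta^+$. For it, put $q=q^+$.
- A *weak* mark is a pair $(\theta,y)$, where $\theta\in\Theta^-$ and $y$ is a multiple of $\lambda^{-1/2}$ in $[0,x_0]$. For it, put $q=q^++2[L_y]$.

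In either case let $M=\log\lambda$ and

$$F=\begin{cases}0,&v<-V,\\ \theta+q,&-V\le v\le M,\\ \theta,&v>M.\end{cases}$$

Then

$$|F|+|F-\theta|\le K(1+|v|),\qquad|F-\theta|\le e^{-\rho v}1(v\le M). \tag{2.3}$$

Under the prior, the marks $\omega=(\omega_k)$ are independent. Each is strong or weak with probability $\frac12$, and is uniformly distributed given its kind. The ratio $R$ of the prior density of a strong mark to that of a weak mark satisfies $R\asymp\lambda^{1/2}$.

Let $x$ range over the multiples of $K_1/\lambda$ in $[0,x_0]$. The constant $K_1$ is chosen in Step 5, and generic constants do not depend on it. Let $y(x)$ be the largest multiple of $\lambda^{-1/2}$ not exceeding $x$. Call the strong mark $\theta$ and the weak mark $(\theta-2L_x,y(x))$ *partners at $x$*. A strong mark has a partner at every $x$, and the number of these is of order $\lambda/K_1$. A weak mark has a partner at no more than $2\lambda^{1/2}/K_1$ values of $x$.

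If $F$ and $F^*$ belong to partners at $x$, then $F-F^*=\pm(2H_x+E)$. Here $E=0$ for $v<-V$, $E=2e^{-\rho v}$ for $v>M$, and $E=2([L_x]-[L_{y(x)}])$ on $[-V,M]$. On this last interval $E=O(\lambda^{-1/2})$, and $E$ vanishes beyond $u_3+x_0$. At points of the interval where $H_xE\ne0$ we have $|L_{y(x)}|<e^{-\rho v}<|L_x|$, so that $H_x=O(\lambda^{-1/2})$ also. Thus $\langle E,E\rangle$ and $\langle H_x,E\rangle$ are $O(\lambda^{-1})$, and

$$\langle F-F^*,F-F^*\rangle=4Je^{-(2\rho+1)x}+O(\lambda^{-1}). \tag{2.4}$$

*Step 3: the densities.* Start from the density $C_0\alpha_0e^{-\alpha_0t}$ on $t\ge t_0=\alpha_0^{-1}\log C_0$. Suppose the density obtained before stage $k$ equals $C'\alpha'e^{-\alpha't}$ for large $t$. Define $\delta=\delta_k$ and $\sigma=\sigma_k$ by

$$\delta=(1+\lambda^{-1})\Big(\frac{A^{1/\rho}\lambda}{C'Je^{s}}\Big)^\kappa=(1-\lambda^{-1})Ae^{-\rho\sigma}. \tag{2.5}$$

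Put $v_k=\alpha't-\sigma$, multiply the density by $\exp\{\delta F_k(v_k)\}$, and renormalize. The normalizing factor is $1+O(\delta)$, so the new parameters satisfy

$$\alpha^{(k)}=\alpha'(1-\delta\theta_1),\qquad\log C^{(k)}=\log C'-\delta\theta_1\sigma+O(\delta). \tag{2.6}$$

While the parameters remain within $\varepsilon$ of $\alpha_0$ and $C_0$, we have

$$\delta\asymp(\lambda e^{-s})^\kappa,\qquad \sigma=(s-\log\lambda)/(2\rho+1)+O(1).$$

So $\sum_{k\ge k_0}\delta_k\sigma_k$ is small for large $k_0$. By induction the parameters do remain there, and they converge to limits $\alpha=\alpha_\omega$ and $C=C_\omega$ close to $\alpha_0$ and $C_0$.

By (2.2) we may choose $K_0$ so that $\sigma_{k+1}-\sigma_k\ge(2+6/\rho)\log\lambda(k+1)$. Then the ranges $-V\le v_k\le M_k$ are disjoint and in increasing order, and, with $\lambda=\lambda(k)$,

$$\delta_k\sigma_k=O(\lambda^{-3}),\qquad\sum_{j>k}\delta_j=O(\delta_k\lambda^{-3}),\qquad\sum_{j>k}\delta_j\sigma_j=O(\delta_k\sigma_k\lambda^{-3}). \tag{2.7}$$

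The limiting density vanishes for $t<t_0$. For $t\ge t_0$ it is

$$g_\omega(t)=C\alpha e^{-\alpha t}e^{W(t)},\qquad W(t)=\sum_j\delta_j(F_j-\theta^{(j)})(v_j),$$

where $\theta^{(j)}$ is the line in the $j$th mark.

We check that this defines a member of $\mathcal D$. For $t<t_0$ we need $Ae^{-\rho\alpha t_0}\ge1$, which holds because $A>C_0^\rho$. Given $t\ge t_0$, let $k$ be the first stage with $v_k\le M_k$. The earlier terms of $W(t)$ vanish. Also $|t|\le K\sigma_k$, so that $\alpha^{(j)}t=\alpha t+O(\lambda^{-3})$ for all $j\ge k-1$.

By (2.3) and (2.5), the $k$th term is at most $\{1-\lambda^{-1}+O(\lambda^{-3})\}Ae^{-\rho\alpha t}$ in modulus. For $j>k$ we have $v_j\le M_k+1-(\sigma_j-\sigma_k)<0$, and the $j$th term is at most

$$K\delta_j(1+|v_j|)\le Ke^{-\rho\alpha t}e^{\rho v_j/2}.$$

These bounds sum to $O(\lambda^{-3})e^{-\rho\alpha t}$. Finally $W(t)=O(\lambda^{-3})$, by (2.3) and (2.7). Hence $|e^{W(t)}-1|\le Ae^{-\rho\alpha t}$, as required.

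*Step 4: pairs of densities.* Suppose $\omega_k$ has a partner at $x$, and let $\omega^*$ be $\omega$ with $\omega_k$ replaced by that partner. Put

$$n=n(k,x)=\lceil\exp\{s+(2\rho+1)x\}\rceil,$$

so that $\lambda_n\le\lambda$. By (2.5)–(2.7),

$$|\alpha_\omega-\alpha_{\omega^*}|=2\alpha'\delta e^{-\rho x}\{1+O(\lambda^{-3})\},$$

whereas $\alpha\gamma_n\le\alpha'\delta e^{-\rho x}\{1-\lambda^{-1}+O(\lambda^{-2})\}$ for both densities. Say that $\omega$ *fails at $n$* if $|\alpha_n-\alpha|>\alpha\gamma_n$ for the parameters of $g_\omega$. We have shown that

$$\text{for every sample, at least one of }\omega,\ \omega^*\text{ fails at }n(k,x). \tag{2.8}$$

Let $\Lambda=\sum_{i\le n}\log(g_{\omega^*}/g_\omega)(T_i)$, and write $v=v_k$. We have $\log(g_{\omega^*}/g_\omega)=\Psi-\log E_\omega e^\Psi$, where $\Psi=0$ for $v<-V$, and otherwise

$$\Psi=\delta\{F^*(v)-F(v)+O(\lambda^{-3})(1+|v|)\}.$$

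The remainder comes from later stages, by (2.3) and (2.7). On $v\ge-V$ the density of $v$ under $\omega$ is $C'e^{-\sigma-v}\exp\{O(\delta)(1+|v|)\}$. Moreover $e^s\delta^2C'e^{-\sigma}J=\lambda+O(1)$, by (2.5). Using (2.4) and a Taylor expansion of $\log E_\omega e^\Psi$, we obtain

$$E_\omega\Lambda=-2\lambda+O(1),\qquad\operatorname{var}_\omega\Lambda=4\lambda+O(1). \tag{2.9}$$

The third absolute central moments of the summands total $O(\lambda\delta)$. By the Berry–Esseen theorem, normal approximation to the distribution function of $\Lambda$ has error $O(\delta)$. By (2.2), this is smaller than any power of $e^{-\lambda}$.

Let $\xi=1$ if $\omega_k$ is strong and $\xi=-1$ if it is weak, and define

$$G_{k,x}=\{|\Lambda-\xi\log R|\le1\}.$$

Take $G_{k,x}$ to be empty if $\omega_k$ has no partner at $x$. For the standardized version $Z$ of $\Lambda$, this event is an interval of length of order $\lambda^{-1/2}$. Its left endpoint $z>0$ satisfies $z^2=\lambda+\xi\log R+O(1)$. Therefore

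$$P_\omega(G_{k,x})\asymp z^{-1}e^{-z^2/2}\asymp\lambda^{-1/2}e^{-\lambda/2}R^{-\xi/2}. \tag{2.10}$$

Put $p_k=K_1^{-1}\lambda^{1/4}e^{-\lambda/2}$. Counting partners as in Step 2, we see that $\sum_xP_\omega(G_{k,x})\le Kp_k$ for every $\omega$. The sum is at least $cp_k$ when $\omega_k$ is strong.

*Step 5: counting failures.* We need two bounds on intersections. First let $x<x'$ belong to the same stage, with both events nonempty. The corresponding variables $Z,Z'$ have correlation

$$\varrho\le\{n(k,x)/n(k,x')\}^{1/2}\le1-c(x'-x).$$

Also $\varrho\ge-o(1)$, because $H_xH_{x'}\ge0$. On the intersection, $Z+Z'\ge2\min(z,z')$. Apply the Berry–Esseen theorem to $Z+Z'$, and use $(1+\varrho)^{-1}\ge\frac12+\frac14(1-\varrho)$. This gives

$$P_\omega(G_{k,x}\cap G_{k,x'})\le KP_\omega(G_{k,x})e^{-c\lambda(x'-x)}+O(\delta). \tag{2.11}$$

Next let $k<k'$, and use primes for quantities belonging to $(k',x')$. Write $\Lambda'=\Lambda_1'+\Lambda_2'$, where $\Lambda_1'$ comes from the first $n=n(k,x)$ observations. By (2.2), $n/n'\le K\lambda'^{-6}$. Since $\lambda'^2\delta'\to0$,

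$$\log E_\omega\exp(\lambda'^2\Lambda_1')\le Kn\lambda'^4\delta'^2e^{-\sigma'}\le K\lambda'^5n/n'\le K.$$

Thus $P_\omega(\Lambda_1'>1)\le K\exp(-\lambda'^2)$. The variable $\Lambda_2'$ is independent of $G_{k,x}$ and still satisfies (2.9), so that $P_\omega(\Lambda_2'\ge\xi'\log R'-2)\le KP_\omega(G_{k',x'})$. Consequently

$$P_\omega(G_{k,x}\cap G_{k',x'})\le KP_\omega(G_{k,x})P_\omega(G_{k',x'})+K\exp(-\lambda'^2). \tag{2.12}$$

By (2.2), the remainders in (2.11) and (2.12) have a finite sum over all pairs of events.

Since $p_k\to0$ and $\sum p_k=\infty$, for any $\eta>0$ the late stages can be divided into consecutive groups, in each of which $\eta\le\sum p_k\le2\eta$. Fix a group. Let $N$ be the number of its events $G_{k,x}$ which occur, and let $N_1$ be the number which occur with $\omega$ failing at $n(k,x)$. Write $P$ and $E$ for the joint law of marks and observations. Then $EN\ge c\eta$.

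Exchange of partners is a translation in $\theta$, and $G_{k,x}$ is the same set of samples for $\omega$ and $\omega^*$. On this set the joint densities (prior times likelihood) at $\omega$ and $\omega^*$ are within a factor $e$ of each other. By (2.8), therefore, $EN_1\ge EN/(1+e)\ge EN/4$.

Now $1(N_1\ge1)\ge N_1-N(N-1)$. Using (2.11) and (2.12), we find that as the group moves to infinity,

$$P(N_1\ge1)\ge\{\tfrac14-Ke^{-cK_1}-K\eta\}EN-o(1).$$

Take $K_1$ large and $\eta$ small. The right side is then bounded away from zero, and by Fatou's lemma failures occur in infinitely many groups with positive probability. By Fubini's theorem this is true under $P_\omega$ for some fixed $\omega$. ∎

**PROOF OF THEOREM 2.** Only (2.8) involves the parameter being estimated. By (2.6) and (2.7),

$$|C_\omega-C_{\omega^*}|=2C'\delta\sigma e^{-\rho x}\{1+O(\lambda^{-2})\}.$$

Also $\sigma=\{1+O(\lambda^{-2})\}\log n/(2\rho+1)$. So the difference exceeds the sum of the two values of $C\gamma_n\log n/(2\rho+1)$, and (2.8) holds with failure defined in terms of $C_n$. Step 5 is unchanged. ∎

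The construction also yields the two lower bounds of Hall and Welsh, for a single value of $A$. Suppose that $\sup_{\mathcal D}P_f(|\alpha_n-\alpha|>a_n)\to0$, while $a_n=O(n^{-\kappa})$ along a subsequence $n_k$. Thin the subsequence until these suprema are summable and (2.2) holds with $s_k=\log n_k$ and $\lambda(k)=\log k$. Carry out Steps 2–5 with $x=y=0$ only. Then $R$ is constant, and $p_k$ is replaced by $\lambda^{-1/2}e^{-\lambda/2}$, whose sum diverges. We obtain an $f$ under which, with positive probability, the error exceeds $c(n_k^{-1}\log k)^\kappa$ infinitely often. This contradicts the Borel–Cantelli lemma. The argument for $C$ is the same.

## 3. Estimators which attain the limits

Assume now that $S<\infty$. By the observation opening Step 1, $\lambda_n\ge\log_2n$ for large $n$. Replacing $\lambda_n$ by $\min(\lambda_n,4\log_2n)$ keeps $S$ finite and only decreases $\gamma_n$, so we may suppose $\lambda_n\asymp\log_2n$.

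Let $s_1$ be large and $s_{k+1}=s_k+\log_2s_k$. The $k$th *window* consists of those $n$ with $s_k\le\log n<s_{k+1}$. Let $\lambda(k)$ be the value of $\lambda_n$ at its first point. By monotonicity,

$$\sum_k\lambda(k)^{1/4}e^{-\lambda(k)/2}<\infty. \tag{3.1}$$

We describe the estimators within one window, writing $s=s_k$ and $\lambda=\lambda(k)$.

Let $m=\lfloor e^{0.9s}\rfloor$ and $l=\lfloor m^{2\kappa}\rfloor$, and let $T_{(1)}\ge T_{(2)}\ge\cdots$ be the ordered values of $T_1,\dots,T_m$. Define preliminary estimates

$$\tilde\alpha=\frac{\log2}{T_{(l)}-T_{(2l)}},\qquad\tilde C=\frac lm\exp(\tilde\alpha T_{(l)}),$$

each truncated to the range allowed in $\mathcal D$.

Let $x$ run through the multiples of $1/\lambda$ in $[0,(2\rho+1)^{-1}\log_2s)$. Define $n(x)$, $\delta$ and $\tau$ by

$$n(x)=\lceil e^{s+(2\rho+1)x}\rceil,\qquad\delta=\Big(\frac{A^{1/\rho}\lambda}{\tilde CJe^{s+(2\rho+1)x}}\Big)^\kappa=Ae^{-\rho\tau}.$$

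Thus $\tau=\sigma+x$, where $\sigma$ does not depend on $x$. For a function $\psi$, put

$$Y(\psi)=\frac{e^\tau}{\delta\tilde C\{n(x)-m\}}\sum_{m<i\le n(x)}\psi(\tilde\alpha T_i-\tau).$$

The statistic $Y(h)$ gives a kernel estimator, akin to those of Csörgő, Deheuvels and Mason (1985). We correct it using observations just to the left of $u_3$, where $h$ vanishes.

Let $w_0=\min\{1,(u_3-b)/3\}$, and call the numbers $w=2^{-i}w_0\ge\lambda^{-1/3}$, $i\ge0$, the *levels*. For each level put

$$I_w=[u_3-2w,\,u_3-w]-(x-w\lfloor x/w\rfloor)\ \subset\ [u_3-3w,\,u_3-w].$$

The interval $x+I_w$ depends on $x$ only through $\lfloor x/w\rfloor$. Write $\operatorname{av}_w$ for the ordinary average over $I_w$. Define

$$\psi_w=w^{-1}e^v1_{I_w}-\chi_w,$$

where $\chi_w$ vanishes outside $[u_3+1,u_3+2]$, is a linear combination of $1$, $v$ and $h$ on that interval, and is chosen so that

$$\langle\psi_w,1\rangle=\langle\psi_w,v\rangle=\langle\psi_w,h\rangle=0. \tag{3.2}$$

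The three functions are linearly independent on the interval, so $\chi_w$ exists and is uniformly bounded. Since $h=0$ on $I_w$ and $h=L-e^{-\rho v}$ on the support of $\chi_w$,

$$\langle\chi_w,e^{-\rho v}\rangle=\langle\chi_w,L\rangle=\operatorname{av}_wL. \tag{3.3}$$

Let $\mu_w=\operatorname{av}_w(e^{-\rho v}-L)$, which is of exact order $w$, and let $D_w=(\lambda w^3)^{1/2}\ge1$. Put

$$\xi_w^\pm=(\lambda w)^{1/2}\{Y(\psi_w)\mp\mu_w\},\qquad S^\pm=1+\sum_w\frac{D_w^{1/2}}{1+(\xi_w^\pm)^2},\qquad Q=\log\frac{S^+}{S^-}.$$

For $n$ in the window, take the largest $x$ with $n(x)\le n$, and define

$$\hat\alpha_n=\tilde\alpha\Big[1-\frac{\delta\{Y(h)-JQ/\lambda\}}{J+B}\Big],\qquad\hat C_n=\frac{\#\{m<i\le n(x):\tilde\alpha T_i>\tau\}}{n(x)-m}\,e^{\hat\alpha_n\tau/\tilde\alpha}.$$

These estimators depend on $\mathcal D$ and on $\{\lambda_n\}$, but not on $f$.

**THEOREM 3.** *If $\lambda_n\ge2$ is nondecreasing and $S<\infty$, then*

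$$\lim_{n_0\to\infty}\ \inf_{f\in\mathcal D}P_f(|\hat\alpha_n-\alpha|\le\alpha\gamma_n\ \text{ for all }n\ge n_0)=1 .$$

**THEOREM 4.** *Under the same conditions,*

$$\lim_{n_0\to\infty}\ \inf_{f\in\mathcal D}P_f\{|\hat C_n-C|\le C\gamma_n\log n/(2\rho+1)\ \text{ for all }n\ge n_0\}=1 .$$

**PROOF OF THEOREM 3.** We show that, uniformly over $\mathcal D$,

$$P_f\{|\hat\alpha_n-\alpha|>(1-\lambda^{-1})\alpha\gamma_n\text{ for some $n$ in the window}\}\le K\lambda^{1/4}e^{-\lambda/2}+Ke^{-cs}. \tag{3.4}$$

In view of (3.1), this suffices.

*Step 1: reduction to normal variables.* We have $P_f(T_1>t)=Ce^{-\alpha t}\{1+O(e^{-\rho\alpha t})\}$. Bernstein's inequality for binomial variables shows that, with probability $1-O(m^{-2})$,

$$\alpha T_{(i)}=\log(Cm/i)+O(m^{-\kappa}\log m),\qquad i=l,\ 2l.$$

In that case $|\tilde\alpha-\alpha|+|\tilde C-C|\le e^{-3\kappa s/4}$. We condition on a preliminary sample for which this inequality holds.

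Put $a=\alpha/\tilde\alpha$. Let $q(z)$ be $A^{-1}e^{\rho(\sigma+z)}r\{(\sigma+z)/\tilde\alpha\}$ truncated at $\pm1$, and let $r_x(v)=q(x+v)e^{-\rho v}$. The function $q$ is the same for all $x$ in the window.

The density of $\tilde\alpha T_i$ at $u=\tau+v$ is

$$\tilde Ce^{-u}e^{\ell(u)}\{1+r(u/\tilde\alpha)\},\qquad\ell(u)=(1-a)u+\log(Ca/\tilde C).$$

Here $|\ell(u)|\le Ke^{-3\kappa s/4}(s+|v|)$ and $\delta=e^{-\kappa s+o(s)}$. Expand $e^\ell$ to first order. For $\psi,\psi'$ among $h$ and the $\psi_w$, all of which vanish for $v<u_1$ and are orthogonal to $1$, we get

$$EY(\psi)=(1-a)\delta^{-1}\langle\psi,v\rangle+\langle\psi,r_x\rangle+O(e^{-cs}),$$

$$\operatorname{cov}\{Y(\psi),Y(\psi')\}=J\lambda^{-1}\langle\psi,\psi'\rangle+O(e^{-cs}).$$

The third absolute moments of the summands total $O(e^{-cs})$.

Define $Z$ and $\Delta^\pm(x)\ge0$ by

$$Y(h)=(1-a)\delta^{-1}(J+B)+\langle h,r_x\rangle+J\lambda^{-1/2}Z,$$

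$$\Delta^\pm(x)=\frac\lambda J\int|h(v)|\{1\mp q(x+v)\operatorname{sgn}h(v)\}e^{-(1+\rho)v}\,dv=\frac\lambda J\{B\mp\langle h,r_x\rangle\}.$$

Then

$$(\alpha-\hat\alpha_n)/\tilde\alpha=\delta(J+B)^{-1}\{\langle h,r_x\rangle+J\lambda^{-1/2}Z-JQ/\lambda\}.$$

For every $n$ that uses a given $x$ we have $\gamma_n\ge\delta(1-K/\lambda)$. So the event in (3.4) implies that, for some $x$ and some choice of sign,

$$\pm\lambda^{1/2}Z>\lambda+\Delta^\pm(x)\pm Q-K. \tag{3.5}$$

Bound the indicator of (3.5) above by a smooth function which vanishes unless (3.5) holds with $K+1$ in place of $K$. As a function of the $O(\log\lambda)$ variables $Z$ and $Y(\psi_w)$, it may be taken to have its first three derivatives bounded by a power of $\lambda$. Now use Lindeberg's method: replace the summands one at a time by normal vectors, expanding to third order. The moment estimates above show that the total error is $O(e^{-cs})$.

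Thus, by (1.1) and (3.2), we may suppose that the variables are jointly normal, with $Z$ standard and independent of all the $Y(\psi_w)$, and with

$$EY(\psi_w)=\langle\psi_w,r_x\rangle,\qquad\operatorname{var}\xi_w^\pm\le K.$$

Changing the signs of $q$, $Z$ and the $Y(\psi_w)$ interchanges the two cases of (3.5), so we treat only the upper sign. Write $\Delta=\Delta^+$. Since $|Q|\le K\log\lambda$, the normal tail bound, applied conditionally on $Q$, shows that the probability is at most

$$K\lambda^{-1/2}e^{-\lambda/2}e^{-\Delta(x)}E(S^-/S^+).$$

Let $\mathcal E_j=\{x:\Delta(x)\le j\}$. The bound (3.4) will follow if we prove that, for all integers $j\ge1$,

$$\sum_{x\in\mathcal E_j}E(S^-/S^+)\le Kj^4\lambda^{3/4}. \tag{3.6}$$

There are $O(\lambda\log\lambda)$ values of $x$, and $S^-/S^+\le K\lambda^{1/4}$. So (3.6) is immediate for $j>\lambda^{1/2}$, and we assume $j\le\lambda^{1/2}$.

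*Step 2: the set $\mathcal E_j$ has boundedly many clusters.* Let $x,x'\in\mathcal E_j$ with $x'-x\ge u_3-u_1+1$. Fix a compact interval $I\subset(u_1,u_2)$ of positive length. Since $h\le-c$ on $I$ and $h\ge1$ on $I+x'-x$,

$$\Delta(x')\ge c\lambda\int_I\{1+q(x'+v)\}\,dv,$$

$$\Delta(x)\ge c\lambda e^{-(1+\rho)(x'-x)}\int_I\{1-q(x'+v)\}\,dv .$$

Adding gives $2j\ge c\lambda e^{-(1+\rho)(x'-x)}$, whence $x'-x\ge c\log\lambda$. The whole range of $x$ has length $O(\log\lambda)$. Therefore $\mathcal E_j$ is the union of boundedly many sets of diameter at most $w_0$, and it is enough to prove (3.6) for one of them.

Let $x_1$ be its least point, and for $x$ in the set write $d=x-x_1$. Since $h\ge1$ on the support of $\chi_w$, the inequality $\Delta(x)\le j$ and (3.3) give

$$EY(\psi_w)=\operatorname{av}_w(r_x-L)+O(j/\lambda). \tag{3.7}$$

Call a level $w$ *inner* if $4w\le d$, and *outer* otherwise. We shall use the inequality

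$$1+y^2\le2(1+z^2)\{1+(y-z)^2\}. \tag{3.8}$$

*Step 3: inner levels.* If $w$ is inner, then $I_w+d\subset[u_3+w,u_3+w_0]$, where $h\ge w$. Hence $\Delta(x_1)\le j$ implies

$$\operatorname{av}_w\{1-q(x+v)\}\le Kj/(\lambda w^2).$$

By (3.7), $E\xi_w^+=O(j/D_w)=O(j)$, and so $E\{1+(\xi_w^+)^2\}^2\le Kj^4$. Since $\xi_w^--\xi_w^+\asymp D_w$, (3.8) shows that the term of $S^-$ at level $w$ is at most $KD_w^{-3/2}\{1+(\xi_w^+)^2\}$. Note that $\sum_wD_w^{-3/2}\le K$.

If inner levels exist, the largest of them, $w'$, exceeds $d/8$, and

$$1/S^+\le D_{w'}^{-1/2}\{1+(\xi_{w'}^+)^2\}.$$

By the Cauchy–Schwarz inequality, the constant term and the inner terms of $S^-$ together contribute at most $Kj^4(\lambda d^3)^{-1/4}$ to $E(S^-/S^+)$. If there is no inner level, then $d<8\lambda^{-1/3}$ and the contribution is at most $1$, so the same bound holds for $d>0$. Summing over $d=i/\lambda$, we obtain at most

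$$1+Kj^4\lambda^{1/2}\sum_{1\le i\le\lambda}i^{-3/4}\le Kj^4\lambda^{3/4}.$$

*Step 4: outer levels.* Fix $w$. For those $x$ at which it is outer, $\lfloor x/w\rfloor$ takes at most five values. For each of these values $I'=x+I_w$ is a fixed interval, and by (3.7),

$$E\xi_w^-=(\lambda w)^{1/2}\phi(x)+O(1),$$

where

$$\phi(x)=\frac{e^{\rho x}}w\int_{I'}\{1+q(z)\}e^{-\rho z}\,dz+2x-\frac2w\int_{I'}(z-b)\,dz .$$

Because $1+q\ge0$, we have $\phi'\ge2$. The numbers $(\lambda w)^{1/2}\phi(x)$ are therefore at least $2(w/\lambda)^{1/2}$ apart. By (3.8),

$$\sum_xE\frac1{1+(\xi_w^-)^2}\le K\sum_x\frac1{1+\lambda w\,\phi(x)^2}\le K(\lambda/w)^{1/2}.$$

As $S^+\ge1$, the outer terms at level $w$ contribute at most

$$KD_w^{1/2}(\lambda/w)^{1/2}=K\lambda^{3/4}w^{1/4}.$$

The sum of these over all levels is $O(\lambda^{3/4})$. This proves (3.6), and hence (3.4). ∎

**PROOF OF THEOREM 4.** Condition on the preliminary sample as before. By Bernstein's inequality, with probability $1-O(e^{-s})$ the proportion appearing in $\hat C_n$ equals $Ce^{-a\tau}\{1+O(\delta s^{1/2})\}$ for every $x$ in the window. Then

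$$\log(\hat C_n/C)=(\hat\alpha_n-\alpha)\tau/\tilde\alpha+O(\gamma_ns^{1/2}).$$

Also $\tau=\log n/(2\rho+1)+O(\log\lambda)$. Outside the event in (3.4) it follows that

$$|\hat C_n/C-1|\le\{1-\lambda^{-1}+O(s^{-1/2})\}\gamma_n\log n/(2\rho+1).$$

Since $s^{-1/2}=o(\lambda^{-1})$, the theorem follows on summing over windows. ∎

Theorems 1–4 show that it makes no difference to the test whether the bounds are required uniformly over $\mathcal D$, or only for each density separately. The correction $Q$ is what brings the upper bound down to the lower one: with $Q=0$ the same proof gives $\lambda_n^{1/2}$ in place of $\lambda_n^{1/4}$.

Our estimators use the values of $\rho$ and $A$. We have not determined the form of the test when these are unknown, or when $\lambda_n$ is not monotone.
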